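# Sharp Limits for Recovering Every Sparsity Pattern from One Set of Quantized Noisy Random Projections

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we ask how many quantized noisy random projections are needed when a Gaussian measurement matrix is drawn once and must then allow reliable recovery of every support. The signal has $K=N^{\theta+o(1)}$ equal non-zero entries. Its noisy projections are quantized to $L$ levels, which reach the decoder over a Gaussian channel. For every fixed signal-to-noise ratio (SNR) $\gamma$, we give the sharp threshold as a single-letter formula. When $\gamma\to\infty$, we give it in closed form. The threshold then *increases* with the SNR, like $\sqrt{\gamma/\log\gamma}\,K\log(N/K)$, as long as $\gamma\ll K\log K$. In this range any fixed amount of channel noise multiplies it by $\sqrt2$. We also prove that the maximum likelihood decoder does not attain the threshold in general.

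## I. INTRODUCTION

Sparsity pattern recovery is the problem of locating the non-zero entries of a signal from a few projections. Wimalajeewa and Varshney [1] studied it when the projections are corrupted by noise, quantized, and sent over a noisy channel. They bounded the error probability of the maximum likelihood (ML) decoder, averaged over the support.

A measurement matrix is usually drawn once and then kept, and a small average error allows it to fail on some supports every time they occur. In channel coding one discards the bad codewords, but supports cannot be discarded. Quantization makes this issue serious. A projection reveals a small change of the signal mainly when it falls near a quantizer threshold, and some of the $\binom NK$ supports have unusually few projections there. We therefore ask: *how many measurements does one Gaussian matrix need so that its worst support is recovered reliably?*

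### A. Related work

The average error is well studied. Scarlett and Cevher [2] bound it through conditional mutual informations. For noiseless signs, Niles-Weed and Zadik [3] locate the transition for approximate recovery at $K\log_2(N/K)$. For noisy signs, Mazumdar and Sangwan [4] show that $O((1+1/\gamma)K\log N)$ measurements give exact recovery. These results all average over the matrix.

For a fixed matrix, bounds on the order of growth are available with real valued measurements [5]. Also, $O(K^{3/2}\log(N/K))$ noiseless Gaussian signs distinguish all sparse binary vectors [6], [7]. Barron and Joseph [8, App. A] discuss the maximal error of a random dictionary, but keep to the average criterion. It is known in other settings that noise before a quantizer can help [9]. We know of no sharp threshold for the maximal error with noisy measurements.

Several tools below adapt earlier ideas. Lemma 1 uses the alternating minimization step of Blahut [10]. Lemma 6 combines a truncated second moment, as used for sparse regression codes in [11], with Frieze's use of concentration [12]. The row-by-row argument in Lemma 7 is familiar from perceptron models [13]. The factor $(1+\sqrt\theta)^2$ is the usual one for exact variable selection [14].

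### B. Our contribution and the summary of main results

Write $H=K\log(N/K)$.

1) Theorems 1 and 3 show that, at any fixed SNR, the sharp threshold is $M=H/R^*$, with $R^*$ given by (5).

   a) Above the threshold, a two-stage list decoder recovers every support reliably.

   b) Below it, every decoder fails on some support with probability tending to one.

2) Theorems 2 and 4 show that, when $\gamma\to\infty$ at any rate, the sharp threshold is
$$M=\frac{H}{2\left(\sum_{l=1}^{L-1}\varphi(\tau_l)\right)\left(\sqrt{\kappa\log\gamma/\gamma}+1/\sqrt{\pi K}\right)}.$$
Here $\tau_l$ are the quantizer thresholds and $\varphi$ is the standard normal density. The constant $\kappa$ is $2$ for a noiseless channel and $1$ for a noisy one.

3) Theorem 5 gives a range of parameters in which the ML decoder fails although reliable recovery of every support is possible.

### C. Organization of the rest of the paper and notations

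Section II gives the model. Sufficient conditions are in Section III, necessary conditions in Section IV, and special cases in Section V. Section VI concludes, and most proofs are in the Appendices.

Logarithms are natural, $Z$ is standard normal, and $D(\cdot\|\cdot)$ is the Kullback-Leibler divergence. The positive constants $c,C$ do not depend on $N$ and may change between lines. "W.h.p." means with probability tending to one as $N\to\infty$.

## II. OBSERVATION MODEL AND PROBLEM FORMULATION

### A. Observation model

Let $K=N^{\theta+o(1)}$ with $0<\theta<1$. Let $A$ be an $M\times N$ matrix with iid $\mathcal N(0,1/K)$ entries and columns $a_j$. For a set $I$ of indices, put $u^I=\sum_{j\in I}a_j$. A support is a set of $K$ indices. When the support is $S$, the decoder knows $A$ and observes $r=(r_1,\dots,r_M)$, where
$$y_i=u_i^S+\sigma Z_i,\qquad z_i=l\ \text{ if }\ \tau_l\le y_i<\tau_{l+1},\qquad r_i=z_i+\sigma_wZ_i'.\tag{1}$$
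The variables $Z_i,Z_i'$ are iid standard normal, $\sigma>0$, and $\gamma=\sigma^{-2}$. The number of levels $L\ge2$, the thresholds $-\infty=\tau_0<\dots<\tau_L=\infty$ and $\sigma_w\ge0$ are fixed. After rescaling, this is the model of [1] with equal known amplitudes, the case considered at the end of [1, Sec. III-D].

Let $f_l$ be the density of $l+\sigma_wZ$, taken with respect to counting measure on $\{0,\dots,L-1\}$ if $\sigma_w=0$. For a probability vector $q$, put $W^q=\sum_lq_lf_l$. Define
$$p_l(u)=\Pr(\tau_l\le u+\sigma Z<\tau_{l+1}),\qquad W_u=W^{p(u)}.$$
Then $r$ has law $P_S=\prod_iW_{u_i^S}$.

### B. Error metric

Our metric is the maximal error probability for the given matrix,
$$P_{\max}(A)=\inf_{\phi}\max_S P_S(\phi(r)\ne S).\tag{2}$$
The infimum is over all decoders, and the probability is over the noise only. Adding rows cannot increase $P_{\max}$. Limits of $P_{\max}$ are in probability over $A$.

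With $h(u,u')=1-\int\sqrt{W_uW_{u'}}$, the Bhattacharyya bound gives
$$P_S\big(P_T(r)\ge P_S(r)\big)\le\exp\Big(-\sum_ih(u_i^S,u_i^T)\Big).\tag{3}$$
We call $|T\setminus S|$ the distance between $S$ and $T$.

### C. The two thresholds

For fixed $\gamma$, let $J(u)=\int(\partial_uW_u)^2/W_u$ be the Fisher information. It is continuous and positive. It vanishes at infinity, since $J\le\sum_l(p_l')^2/p_l$. For $0<\alpha\le1$ and $v\in\mathbb R$, define
$$G_\alpha(v)=-\log\max_q\ \mathbb E\exp\big(-D(W_{v+\sqrt\alpha Z}\|W^q)\big).\tag{4}$$
With $c_\theta=2(1+\sqrt\theta)^2/(1-\theta)$, put
$$R_\alpha=\sup_{\lambda>0}\frac{-\log\mathbb Ee^{-\lambda G_\alpha(\sqrt{1-\alpha}Z)}}{1-\alpha+\lambda\alpha},\qquad R_0=\sup_{\lambda>0}\frac{-\log\mathbb Ee^{-\lambda J(Z)}}{1+\lambda c_\theta},\qquad R^*=\inf_{0\le\alpha\le1}R_\alpha.\tag{5}$$
For $\alpha>0$, the rate $R_\alpha$ governs the recovery of a fraction $\alpha$ of the support when the rest is chosen as unfavorably as possible. The rate $R_0$ governs errors in a single index.

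For $\gamma\to\infty$, let $\kappa=2$ if $\sigma_w=0$ and $\kappa=1$ otherwise. Put
$$b=\sqrt{\frac{\kappa\log\gamma}{\gamma}},\qquad w=2b+\frac2{\sqrt{\pi K}},\qquad\Lambda=\sum_{l=1}^{L-1}\varphi(\tau_l),\qquad M_\infty=\frac H{\Lambda w}.\tag{6}$$

In all proofs $M\le N^2$. We use freely that
$$\binom Nn\le e^{nH/K+K}\quad(n\le K),\qquad\max_{i,j}|A_{ij}|\le3\sqrt{\frac{\log N}K}\quad\text{w.h.p.}\tag{7}$$

## III. SUFFICIENT CONDITIONS FOR RECOVERING EVERY SUPPORT

### A. Properties of the channel

*Lemma 1:* Fix $\gamma$. The function $G_\alpha(v)$ is jointly continuous, lies in $[0,\log L]$, and tends to zero as $|v|\to\infty$, uniformly in $\alpha$. The maximum in (4) is attained. Choose a maximizer $Q_{\alpha,v}=W^q$ measurably, and let
$$\psi_{\alpha,v}(u,r)=\log\frac{W_u(r)}{Q_{\alpha,v}(r)}-D(W_u\|Q_{\alpha,v}).$$
Then
$$\mathbb E\exp\psi_{\alpha,v}(v+\sqrt\alpha Z,r)=e^{-G_\alpha(v)}\quad\text{for every }r.\tag{8}$$
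For $|v|\le B$ and all $u,\alpha$, we have $\int W_u\psi_{\alpha,v}=0$ and $\int W_ue^{|\psi_{\alpha,v}|}\le C_B$.

*Lemma 2:* Let $d=u-u'$. The following bounds hold with constants depending only on $L$ and $\sigma_w$.

a) If the segment between $u$ and $u'$ is within distance $t\sigma$ of a threshold, then
$$h(u,u')\ge c\min(1,\gamma d^2)\,e^{-(t+1)^2/\kappa}.$$

b) Suppose that every quantizer cell is longer than $\sigma$, and that $u$ is at distance at least $t\sigma$ from all thresholds, where $t\ge3$. Let $\Upsilon(t)=e^{-t^2/\kappa+3t}$. Then $J(u)\le C\gamma\Upsilon(t)$, and $D(W_{u'}\|W_u)\le C\gamma d^2\Upsilon(t)$ for $|d|\le\sigma$.

*Lemma 3:* Fix $\gamma$ and $c_0>0$. There is $c>0$ such that, whenever $M\ge c_0H$, w.h.p. all pairs of supports satisfy $\sum_ih(u_i^S,u_i^T)\ge cM|T\setminus S|/K$.

*Proofs:* See Appendix A. ∎

### B. Performance of a two-stage decoder at fixed SNR

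Let $H/M\to R\in(0,R^*)$. The first stage lists the supports that pass two tests.

The *global test* has parameters $\xi,B,\delta$. A support $T$ passes if
$$\sum_{i:\,|u_i^I|\le B}\psi_{\alpha,u_i^I}(u_i^T,r_i)\ge-\delta M\quad\text{for all }I\subset T\text{ with }\alpha=\frac{|T\setminus I|}K\ge\xi.\tag{9}$$

The *local test* has its own parameter $\delta$ and a smooth compactly supported cutoff $\chi$ with values in $[0,1]$. Put $g(r,u)=\chi(u)\partial_u\log W_u(r)$ and $\tilde J=\chi J$, and define
$$X_j(T)=\sum_iA_{ij}\,g(r_i,u_i^T),\qquad V_j(T)=\sum_iA_{ij}^2\tilde J(u_i^T).$$
Let $\lambda_1=1/(1+\sqrt\theta)$ and $\lambda_2=1-\lambda_1$. A support $T$ passes if
$$\begin{aligned}X_j(T)&\le\tfrac12\lambda_1V_j(T)+(1+\delta)\lambda_1^{-1}\log N&&\text{for all }j\notin T,\\-X_j(T)&\le\tfrac12\lambda_2V_j(T)+(1+\delta)\theta\lambda_2^{-1}\log N&&\text{for all }j\in T.\end{aligned}\tag{10}$$

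We say that a statement about $(S,r)$ holds *for every true support* if the maximum over $S$ of its $P_S$-probability of failure tends to zero in probability.

*Lemma 4:* For each $\xi\in(0,1)$, the global test can be tuned so that, for every true support $S$, the support $S$ passes and at most $N^{2\xi K}$ supports pass.

*Proof:* See Appendix B. ∎

*Lemma 5:* For each $\eta\in(0,1)$ there are $\varepsilon>0$ and a local test with the following property. For every true support $S$, the support $S$ passes, and for all $1\le m\le\varepsilon K$ at most $N^{2\eta m}$ supports at distance $m$ from $S$ pass.

*Proof:* See Appendix C. ∎

*Theorem 1: If $\gamma$ is fixed and $H/M\to R\in(0,R^*)$, then $P_{\max}\to0$.*

*Proof:* Reserve a fixed fraction of the rows, small enough that the other rows still have rate below $R^*$. By Lemma 3 there is $\eta\in(0,1)$ such that the reserved rows give $\sum_ih\ge3\eta m\log N$ for every pair at distance $m$.

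On the other rows, apply Lemma 5 with this $\eta$ and Lemma 4 with $\xi=\eta\varepsilon$. List the supports that pass both tests. For every true support $S$, the list contains $S$ and has at most $N^{2\eta m}$ members at each distance $m\ge1$ from $S$.

Output the member of the list with the largest likelihood on the reserved rows. The noise in these rows is independent of the list. By (3), the maximal error is at most $o(1)+\sum_{m\ge1}N^{-\eta m}=o(1)$. ∎

### C. Performance of the ML decoder when $\gamma\to\infty$

*Theorem 2: If $\gamma\to\infty$ and $M\ge(1+\delta)M_\infty$ for a fixed $\delta>0$, then the maximal error of the ML decoder tends to zero.*

*Proof:* See Appendix D. ∎

## IV. NECESSARY CONDITIONS FOR RECOVERING EVERY SUPPORT

### A. Fixed SNR

The next lemma shows that atypical sums of columns are as plentiful as a first moment count predicts. A *pool* is a fixed set of $\lfloor N/2\rfloor$ indices.

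*Lemma 6:* Let $H/M\to R\in(0,\infty)$, $n\le K$, $n/K\to\beta>0$ and $\mu=\mathcal N(0,n/K)$. Let $\nu_1,\dots,\nu_M$ be laws with $|\log(d\nu_i/d\mu)|\le C$ and
$$D_0:=\sum_iD(\nu_i\|\mu)\le\beta H+o(M).$$
Let the functions $\zeta_i$ have a common bound and a common modulus of continuity, independent of $N$. Fix $\epsilon>0$ and a pool. Then w.h.p. at least $e^{\beta H-D_0-\epsilon M}$ of its $n$-subsets $F$, and so at least one, satisfy
$$\sum_i\zeta_i(u_i^F)\le\sum_i\int\zeta_i\,d\nu_i+\epsilon M.\tag{11}$$
In particular, for bounded uniformly continuous $f$, w.h.p. some $n$-subset $F$ of the pool satisfies
$$\frac1M\sum_if(u_i^F)\le\sup_{\lambda>0}\frac{-\log\mathbb Ee^{-\lambda f(\sqrt\beta Z)}-\beta R}\lambda+\epsilon.\tag{12}$$

*Proof:* See Appendix E. ∎

*Theorem 3: If $\gamma$ is fixed and $H/M\to R\in(R^*,\infty)$, then $P_{\max}\to1$.*

*Proof:* See Appendix F. ∎

*Remark 1:* We have $R^*\le R_1=G_1(0)\le\log L$. By Lemma 3 and (3), the ML decoder succeeds at all small rates, so Theorem 3 gives $R^*>0$. Thus the threshold $H/R^*$ has order $K\log N$.

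### B. Diverging SNR

At high SNR the worst support keeps all its projections away from the quantizer thresholds.

*Lemma 7:* Let $M\le N^2$, and let $B_1,\dots,B_M$ be Borel sets whose Lebesgue measures tend to zero uniformly. Let $\pi_i$ be the $\mathcal N(0,1-1/K)$-measure of $B_i$. Suppose that $\sum_i\pi_i\le(1-\delta)H$ for a fixed $\delta\in(0,1)$. Then w.h.p. some $(K-1)$-subset $I$ of $\{3,\dots,N\}$ has $u_i^I\notin B_i$ for all $i$.

*Theorem 4: If $\gamma\to\infty$ and $M\le(1-\delta)M_\infty$ for a fixed $\delta\in(0,1)$, then $P_{\max}\ge1/2-o(1)$ w.h.p. If also $\gamma\le\sqrt K$, then $P_{\max}\to1$.*

*Proofs:* See Appendix G. ∎

## V. SPECIAL CASES

### A. Dependence on the SNR and on the quantizer

For $1\ll\gamma\ll K\log K$, formula (6) becomes
$$M_\infty\sim\frac H{2\Lambda}\sqrt{\frac\gamma{\kappa\log\gamma}}.$$
Cleaner measurements therefore require a larger matrix, whereas $O(K\log N)$ signs suffice for the average error throughout this range [4]. Passing from $\sigma_w=0$ to any fixed $\sigma_w>0$ costs the factor $\sqrt2$.

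The quantizer enters only through $\Lambda$. Placing the $L-1$ thresholds close to zero divides the requirement of the sign quantizer by a factor arbitrarily close to $L-1$, and no fixed quantizer does better.

For $\gamma\gg K\log K$ the threshold stops growing. For signs its limiting value is $\pi\sqrt{K/2}\,H$. This agrees asymptotically with the bound $C_KH$ of [1, Sec. III-D], where $1/C_K=-\log(\frac12+\frac1\pi\arcsin\frac{K-1}K)$.

### B. The ML decoder when the channel noise is large

The ML decoder minimizes the average error, but it can fail under (2) at rates where Theorem 1 applies. Let
$$\bar z(u)=\sum_llp_l(u),\qquad V=\operatorname{Var}\bar z(Z),\qquad V'=\mathbb E\,\bar z'(Z)^2.$$
Since $\bar z$ is not affine, the Gaussian Poincaré inequality gives $V'>V$. Hence the hypothesis below holds for all small $\theta$.

*Theorem 5: Fix $\gamma$ and the quantizer, and suppose that $c_\theta<2V'/V$. Then*
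$$R^*=\frac V{2\sigma_w^2}\big(1+O(\sigma_w^{-2})\big)\quad\text{as }\sigma_w\to\infty.$$
*Moreover, there is $c_*>0$ such that, for every sufficiently large fixed $\sigma_w$, the maximal error of the ML decoder tends to one when*
$$\frac HM\to\frac V{2\sigma_w^2}\Big(1-\frac{c_*}{\sigma_w}\Big)<R^*.$$

*Proof:* See Appendix H. ∎

## VI. CONCLUSIONS

We have determined, to first order, how many quantized noisy projections one Gaussian matrix needs to recover every support, at fixed and at diverging SNR. The answer is governed by atypical supports. As a result it is not monotone in the SNR, and the ML decoder can miss it. The results assume equal known amplitudes and polynomial sparsity, and the decoders use exhaustive search. Unknown amplitudes, linear sparsity and efficient decoding are not treated here.

## APPENDIX A

*Proof of Lemma 1:* Let $\mu=\mathcal N(v,\alpha)$. The objective in (4) is upper semicontinuous in $q$, so a maximizer $Q$ exists. The uniform $q$ gives $G_\alpha(v)\le\log L$. By Jensen's inequality, $G_\alpha(v)$ is at most the mutual information between $u\sim\mu$ and $r$. This is at most the entropy of $z$, which tends to zero as $|v|\to\infty$, uniformly in $\alpha$.

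Define the law $\nu$ by $d\nu/d\mu=e^{G_\alpha(v)-D(W_u\|Q)}$, and let $Q'=\int W_u\,d\nu$. The Gibbs variational inequality gives
$$G_\alpha(v)\le D(\nu\|\mu)+\int D(W_u\|Q')\,d\nu=G_\alpha(v)-D(Q'\|Q).$$
Hence $Q'=Q$, which is (8).

Let $|v|\le B$. Since $d\nu/d\mu\le L$, a fixed compact interval has $\nu$-measure at least $1/2$. Therefore $q_l=\int p_l\,d\nu\ge c_B$ for all $l$, and $W_u/Q\le1/c_B$. It follows that $e^\psi\le1/c_B$ and $\int W_ue^{-\psi}=e^{D(W_u\|Q)}\le1/c_B$. The mean of $\psi$ is zero by definition.

Finally, for $|v|\le B$ the maximum may be restricted to $\{q:\min_lq_l\ge c_B\}$. There the divergence is bounded and continuous, which proves the continuity of $G$. ∎

*Proof of Lemma 2:* a) The segment contains a piece of length $\min(|d|,\sigma)/2$ that lies on one side of a threshold and within distance $(t+1)\sigma$ of it. Let $\pi(x)$ be the probability that $x+\sigma Z$ falls on the other side. This function is monotone. At distance $s\sigma$ from the threshold on the first side,
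$$|\pi'|=\varphi(s)/\sigma,\qquad|(\sqrt\pi)'|\ge ce^{-s^2/4}/\sigma.$$
If $\sigma_w=0$, data processing gives $2h\ge(\sqrt{\pi(u)}-\sqrt{\pi(u')})^2$. If $\sigma_w>0$, linear independence of the $f_l$ gives $h\ge\frac18\|W_u-W_{u'}\|_1^2\ge c(\pi(u)-\pi(u'))^2$. Integrating the derivatives over the piece proves the claim.

b) Let $t_l\sigma\ge t\sigma$ be the distance from $u$ to the nearest endpoint of cell $l$. Then
$$p_l(u)\ge\varphi(t_l+1),\qquad\Delta_l:=|p_l(u')-p_l(u)|\le|d|\varphi(t_l-1)/\sigma.$$
If $\sigma_w=0$, the chi-square divergence of $W_{u'}$ from $W_u$ is $\sum_l\Delta_l^2/p_l(u)$. If $\sigma_w>0$, it is at most $C\sum_l\Delta_l^2$, because $W_u\ge f_l/2$ for the cell $l$ containing $u$. In both cases it is at most $C\gamma d^2\Upsilon(t)$. This bounds $D$, and letting $d\to0$ bounds $J$. ∎

*Proof of Lemma 3:* Fix a pair and let $\alpha=|T\setminus S|/K$. Except with probability $C/B$, a row satisfies $|u_i^S|,|u_i^T|\le B$ and $|u_i^S-u_i^T|\ge\sqrt\alpha/B$. Such a row has $h\ge c_B\alpha$ by Lemma 2a. More than half the rows fail with probability at most $2^M(C/B)^{M/2}$, which is below $e^{-3H}$ for large $B$. There are at most $e^{2H+2K}$ pairs. ∎

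## APPENDIX B

*Proof of Lemma 4:* For each $\alpha\in[\xi,1]$, some $\lambda$ satisfies
$$-\log\mathbb Ee^{-\lambda G_\alpha(\sqrt{1-\alpha}Z)}>(1-\alpha+\lambda\alpha)R.$$
By compactness, finitely many values of $\lambda$ suffice, with a uniform margin. The Chernoff bound and (7) then give $\delta>0$ such that w.h.p.
$$\sum_iG_\alpha(u_i^I)\ge\alpha H+4\delta M\quad\text{for all }I\text{ with }\alpha=1-|I|/K\ge\xi.\tag{13}$$
Choose $B$ so that $G_\alpha(v)\le\delta$ for $|v|>B$. By Lemma 1 and Bernstein's inequality, for every matrix the true support fails (9) with probability at most $2^Ke^{-cM}=o(1)$.

Fix an integer $k$ with $k\delta\ge1+\log L$. Call supports $T_1,\dots,T_k$ a *chain* if each $T_s$ has $\alpha_sK\ge\xi K$ indices outside the earlier members. Let $I_s$ be the part of $T_s$ inside the earlier members.

Fix $r$ and a chain, and reveal the columns of $T_1,T_2,\dots$ in turn. Suppose that $I_s$ satisfies the inequality in (13). By (8) and Markov's inequality, the pair $(T_s,I_s)$ then satisfies the inequality in (9) with conditional probability at most
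$$\exp\Big(\delta M-\sum_{i:\,|u_i^{I_s}|\le B}G_{\alpha_s}(u_i^{I_s})\Big)\le e^{-\alpha_sH-2\delta M}.$$
Given $\alpha_s$ and the earlier members, there are at most $2^{kK}e^{\alpha_sH+K}$ choices of $T_s$. Since $K=o(M)$, the probability that (13) holds and all members of some chain pass is at most $e^{-k\delta M}$. This is true for every $r$.

All the laws $P_S$ are bounded above by the single measure $\prod_i\sum_lf_l(r_i)$, whose mass is $L^M$. By Fubini's theorem,
$$\mathbb E\Big[\mathbf 1_{(13)}\max_SP_S(\text{all members of some chain pass})\Big]\le L^Me^{-k\delta M}\le e^{-M}.$$

If no chain passes, a greedy construction stops after fewer than $k$ steps. It produces a set of at most $kK$ indices outside which every passing support has fewer than $\xi K$ elements. So at most $2^{kK}(N+1)^{\xi K}\le N^{2\xi K}$ supports pass. ∎

## APPENDIX C

*Proof of Lemma 5:* Since $R<R_0$, the Chernoff bound gives $\delta_1>0$ such that w.h.p. $M^{-1}\sum_iJ(u_i^S)\ge c_\theta R+2\delta_1$ for all $S$. Choose $\chi$ with $\tilde J\ge J-\delta_1$. Then
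$$\bar J_S:=\frac1M\sum_i\tilde J(u_i^S)\ge c_\theta R+\delta_1\quad\text{for all }S.\tag{14}$$
The $p_l$ are bounded below on the support of $\chi$. Hence $g$ and its first two $u$-derivatives are bounded, and $\tilde J$ is Lipschitz. Under $W_u$ we have $\mathbb Eg=0$, $\mathbb Eg^2\le\tilde J$ and $-\mathbb E\,\partial_ug=\tilde J$.

*The true support passes.* For $|\lambda|\le1$, by (7),
$$\log\mathbb E_Se^{\lambda X_j(S)}\le\tfrac12\lambda^2V_j(S)+C\sum_i|A_{ij}|^3=\tfrac12\lambda^2V_j(S)+o(1).$$
So $S$ fails (10) with probability $O(N^{-\delta}+KN^{-(1+\delta)\theta})=o(1)$. Put $\omega_i=-\partial_ug(r_i,u_i^S)$. By Hoeffding's inequality, we may also assume $M^{-1}\sum_i\omega_i\ge\bar J_S-\delta$. Both estimates are uniform in $S$.

*A constraint on other passing supports.* Suppose that $S$ and $T$ pass, and let $d=\mathbf 1_T-\mathbf 1_S$. Note that $1/\lambda_1+\theta/\lambda_2=(1+\sqrt\theta)^2$. For each $j$ with $d_j\ne0$, adding two inequalities from (10) gives
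$$d_j\big(X_j(S)-X_j(T)\big)\le\tfrac12\max\{V_j(S),V_j(T)\}+(1+\delta)(1+\sqrt\theta)^2\log N.$$
For a nonempty $F\subset\operatorname{supp}d$, let $d_F$ be the restriction of $d$ to $F$, and set
$$x_i=\frac K{|F|}(Ad_F)_i(Ad)_i,\qquad\tilde x_i=\frac K{|F|}\sum_{j\in F}A_{ij}^2,\qquad e_i=(|x_i|+\tilde x_i)\min\{1,|(Ad)_i|\}.$$
Average the last inequality over $j\in F$, multiply by $K/M$, and expand $g$ and $\tilde J$ around $u_i^S$. This gives
$$\frac1M\sum_i\omega_ix_i\le\frac1{2M}\sum_i\tilde J(u_i^S)\tilde x_i+\frac CM\sum_ie_i+\frac{1+\delta}2c_\theta R+o(1).\tag{15}$$

*Few supports satisfy the constraint.* Call $d^1,\dots,d^k\in\{0,\pm1\}^N$ an *$m$-chain* if each $d^s$ has $2m$ non-zero entries, and the set $F_s$ of its indices not used by earlier members has size at least $\eta m$. Define $x_i^s,\tilde x_i^s,e_i^s$ from $(d^s,F_s)$, and let
$$Y_i=\Big|\frac1k\sum_s(x_i^s-1)\Big|+\Big|\frac1k\sum_s(\tilde x_i^s-1)\Big|+\frac1k\sum_se_i^s.$$
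The sequences $x_i^s-1$ and $\tilde x_i^s-1$ are martingale differences in $s$, with subexponential norms at most $C_\eta$. Also $\mathbb E(Ad^s)_i^2=2m/K$. For $m\le\varepsilon K$, the $Y_i$ are therefore iid, with subexponential norm at most $C_\eta$ and mean at most $C_\eta(k^{-1/2}+\varepsilon^{1/2})$.

Take $k$ large and $\varepsilon$ small, so that this mean is at most $\delta$. By Bernstein's inequality, $\sum_iY_i\le2\delta M$ except with probability $e^{-cM}$, where $c$ depends only on $\eta$ and $\delta$. There are at most $K(2N)^{2k\varepsilon K}$ chains with $m\le\varepsilon K$. After decreasing $\varepsilon$, w.h.p. the bound holds for all of them. This event depends only on $A$.

Suppose that passing supports at distance $m$ from $S$ yield an $m$-chain. Averaging (15) over its members gives $\bar J_S\le c_\theta R+C\delta$, with $C$ independent of $\delta,\eta,k,\varepsilon$. This contradicts (14) if $\delta$ was chosen small enough.

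So no such chain exists. By the greedy construction, there is a set of at most $2km$ indices outside which $S\triangle T$ has fewer than $\eta m$ elements, for every passing $T$ at distance $m$. The number of these supports is at most $2^{2km}(N+1)^{\eta m}\le N^{2\eta m}$. ∎

## APPENDIX D

*Proof of Theorem 2:* At most $N^{2m}$ supports lie at distance $m$ from a given one. By (3), it suffices to show that w.h.p. every pair at distance $m$ has $\sum_ih\ge3m\log N$. We may take $M=\lceil(1+\delta)M_\infty\rceil$.

Fix a small $\epsilon>0$ and put $\Omega=4/(\epsilon(1-\theta))$. Consider a pair with $\alpha=m/K$. In each row, the difference $d\sim\mathcal N(0,2\alpha)$ of the two projections is independent of their midpoint, which is $\mathcal N(0,1-\alpha/2)$. Let $C_1$ be a large constant.

*Case $\alpha\ge C_1w^2$.* With probability at least $c\sqrt\alpha\ge\Lambda w$, the segment between the projections contains $\tau_1$ and has length at least $\sqrt\alpha\ge\sigma$. Lemma 2a then gives $h\ge c_1$ for a constant $c_1>0$.

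*Case $\alpha<C_1w^2$.* Let $x_0=(1-\epsilon)b$ if $b>\epsilon/\sqrt K$, and $x_0=0$ otherwise. Consider the event that $\epsilon\sqrt\alpha\le|d|\le\alpha^{1/4}$ and the segment is within $x_0$ of a threshold. Given $d$, this places the midpoint in one of $L-1$ disjoint intervals of length $|d|+2x_0$. Since $\alpha\ge1/K$, the event has probability at least
$$(1-2\epsilon)\Lambda\big(2\sqrt{\alpha/\pi}+2x_0\big)\ge(1-4\epsilon)\Lambda w.$$
On this event, Lemma 2a gives
$$h/\alpha\ge cw^{-2}\exp\big(-(x_0/\sigma+1)^2/\kappa\big).$$
The right side diverges if $x_0=0$. Otherwise $w=O(b)$, and the right side equals $\gamma^{1-(1-\epsilon)^2+o(1)}$, which also diverges. So $h\ge\Omega\alpha$ for large $N$.

Choose $\alpha_0\le c_1/\Omega$ so small that at most $e^{(1+\epsilon)H}$ pairs have $\alpha\le\alpha_0$. For such a pair, each row has $h\ge\Omega\alpha$ with probability at least $(1-4\epsilon)\Lambda w$. The probability of fewer than $\epsilon H$ such rows is at most
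$$\epsilon^{-\epsilon H}\exp\big(-(1-\epsilon)(1-4\epsilon)(1+\delta)H\big).$$
For small $\epsilon$ the union bound applies, and all these pairs have $\sum_ih\ge\epsilon\Omega\alpha H\ge3m\log N$.

If $\alpha>\alpha_0$, the first case gives $\sum_ih\ge cM$ except with probability $e^{-cM}$. Since $M/H\to\infty$, this covers the remaining pairs. ∎

## APPENDIX E

*Proof of Lemma 6:* We use two standard facts.

- Let $(X,Y)$ be jointly Gaussian with correlation $\rho$. Change the law of $X$, keeping the conditional law of $Y$. Then the divergence of the new law of $Y$ from the old one is at most $\rho^2$ times the corresponding divergence for $X$. This is the entropy decay form of the Gaussian logarithmic Sobolev inequality [15].
- If a set has standard Gaussian measure at least $e^{-a^2/2}$, where $a\ge0$, then its Euclidean $(a+s)$-neighborhood has measure at least $1-e^{-s^2/2}$ for all $s\ge0$ [16].

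For an $n$-subset $F$ of the pool, let $\mathcal L_F=\prod_i(d\nu_i/d\mu)(u_i^F)$. For $I\subset F$, let $\mathcal L_I$ be its conditional expectation given the columns in $I$. Call $F$ *good* if (11) holds and
$$\log\mathcal L_I\le|I|D_0/n+\epsilon M\quad\text{for all }I\subset F.$$
Under the measure tilted by $\mathcal L_F$, the variable $\log\mathcal L_I$ is a sum of $M$ independent bounded terms. By the first fact, its mean is at most $|I|D_0/n$. Since $2^n=e^{o(M)}$, Hoeffding's inequality shows that $F$ is good with tilted probability $1-o(1)$.

Let $X$ be the average of $\mathcal L_F\mathbf 1\{F\text{ good}\}$ over all $F$. Then $\mathbb EX\to1$. If $I=F\cap F'$ has size $s$, conditioning on its columns gives
$$\mathbb E\big[\mathcal L_F\mathcal L_{F'}\mathbf 1\{F,F'\text{ good}\}\big]\le\mathbb E\big[\mathcal L_I^2\mathbf 1\{\log\mathcal L_I\le sD_0/n+\epsilon M\}\big]\le e^{sH/K+\epsilon M+o(M)}.$$
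The fraction of pairs with overlap $s$ is at most $2^K(3K/N)^s\le6^Ke^{-sH/K}$. Thus $\mathbb EX^2\le e^{2\epsilon M}$, and the Paley-Zygmund inequality gives $\Pr(X\ge1/2)\ge e^{-3\epsilon M}$.

There are at least $e^{\beta H-o(M)}$ subsets, and each good one has $\mathcal L_F\le e^{D_0+\epsilon M}$. So on the event $X\ge1/2$, at least $e^{\beta H-D_0-2\epsilon M}$ subsets satisfy (11).

By the second fact, w.h.p. $\sqrt KA$ is within Frobenius distance $3\sqrt{\epsilon M}$ of this event. Such a perturbation moves every $u^F$ by at most $3\sqrt{\epsilon M}$. It therefore changes $M^{-1}\sum_i\zeta_i(u_i^F)$ by an amount that tends to zero with $\epsilon$. As $\epsilon$ is arbitrary, the first claim follows.

For (12), take $\zeta_i=f$ and $d\nu_i\propto e^{-\lambda f}d\mu$. Let $D(\lambda)$ and $E(\lambda)$ be the limits of $D(\nu_i\|\mu)$ and $\int f\,d\nu_i$. Then
$$D(\lambda)+\lambda E(\lambda)=-\log\mathbb Ee^{-\lambda f(\sqrt\beta Z)}.$$
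If $D(\lambda)=\beta R$ for some $\lambda$, use that $\lambda$. Otherwise, by continuity, $D(\lambda)<\beta R$ for all $\lambda$. In that case $E(\lambda)$ exceeds the supremum in (12) by at most $\beta R/\lambda$, and we take $\lambda$ large. ∎

## APPENDIX F

*Proof of Theorem 3:* Choose $\alpha\in[0,1]$ with $R>R_\alpha$, two disjoint pools, and a small $\epsilon>0$.

*Case $\alpha>0$.* By (5) and (12), w.h.p. the first pool contains a set $I$ of size $\lfloor(1-\alpha)K\rfloor$ with
$$\sum_iG_\alpha(u_i^I)\le(\alpha R_\alpha+\epsilon)M.$$
For $\alpha=1$ the empty set has this property. Condition on the first pool, and define
$$Q_i=(1-\epsilon)Q_{\alpha,u_i^I}+\frac\epsilon L\sum_lf_l,\qquad\zeta_i(x)=D(W_{u_i^I+x}\|Q_i),\qquad d\nu_i\propto e^{-\zeta_i}d\mu,$$
where $\mu=\mathcal N(0,1-|I|/K)$. The $\zeta_i$ are bounded by $\log(L/\epsilon)$. They have a common modulus of continuity, because $p(\cdot)$ is Lipschitz and $D(W^p\|W^q)$ is uniformly continuous on $\{\min_lq_l\ge\epsilon/L\}$.

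With $E_0=\sum_i\int\zeta_i\,d\nu_i$, for small $\epsilon$ we have
$$D_0+E_0=-\sum_i\log\int e^{-\zeta_i}d\mu\le(\alpha R_\alpha+4\epsilon)M\le\alpha H-5\epsilon M.$$
Apply Lemma 6 to the second pool. It gives at least $e^{E_0+4\epsilon M}$ supports $S=I\cup F$ with $D(P_S\|Q)\le E_0+\epsilon M$, where $Q=\prod_iQ_i$.

Since $W_u/Q_i\le L/\epsilon$, the variance of $\log(P_S/Q)$ under $P_S$ is $O(M)$. By Chebyshev's inequality, every decoder satisfies
$$P_S(\phi=S)\le O(1/M)+e^{E_0+2\epsilon M}Q(\phi=S).$$
The average of the right side over these supports tends to zero.

*Case $\alpha=0$.* Let $n=\lceil K/\log N\rceil$. By (12), w.h.p. the first pool contains a set $I$ of size $K-n$ with $\sum_iJ(u_i^I)\le(c_\theta R_0+\epsilon)M$. Let $F$ be a uniformly random $n$-subset of the second pool, and put $S=I\cup F$. For this prior, maximizing the likelihood over $F$ is optimal. It suffices to show that this rule fails w.h.p.

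Let $\Gamma=K^{-1}\sum_iJ(u_i^S)$. W.h.p. $\|u^F\|^2=o(M)$, and a union bound gives $\|u^S\|^2\le CM$. Since $J$ is positive, bounded and uniformly continuous,
$$c\log N\le\Gamma\le(2-c)(1+\sqrt\theta)^2\log N.\tag{16}$$

To control derivatives of the likelihood, use the identity
$$\frac{W_{u_i^S+s}(r_i)}{W_{u_i^S}(r_i)}=\mathbb E\big[e^{sZ_i/\sigma-s^2/(2\sigma^2)}\mid u_i^S,r_i\big].$$
It shows that the first three derivatives of $\log W_{u_i^S+s}(r_i)$ on $|s|\le1$ are bounded by $C\Theta_i^6$, where $\Theta_i=\mathbb E[e^{2|Z_i|/\sigma}\mid u_i^S,r_i]$. Every moment of $\Theta_i$ is bounded uniformly in $u_i^S$. So w.h.p. all these derivatives are at most $K^{0.1}$.

Let $g_i$ and $-\omega_i$ be the first two derivatives at $s=0$. Given $A$ and $S$, the $g_i$ are independent and centered, and $\mathbb Eg_i^2=\mathbb E\omega_i=J(u_i^S)$. Hence $\|g\|^2/K$ and $\sum_i\omega_i/K$ both equal $\Gamma+o(1)$ w.h.p.

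By Gaussian conditioning, the columns of the second pool can be written as
$$a_k=b_k\quad(k\notin F),\qquad a_j=b_j+e\quad(j\in F),\qquad e=\frac1n\Big(u^F-\sum_{j\in F}b_j\Big).$$
Here the $b_j$ are iid $\mathcal N(0,I_M/K)$ and independent of $(F,u^I,u^F,r)$. W.h.p. $\|e\|_\infty\le C\log N/K$. Also $\mathbb E\langle g,e\rangle^2=O(M/(nK))=o(1)$.

By Bernstein's inequality, w.h.p. $\sum_i\omega_i(b_k-b_j)_i^2=2\Gamma+o(1)$ for all $j\ne k$. Taylor's theorem and (7) now give, uniformly over $j\in F$ and $k\notin F$ in the second pool,
$$\log\frac{P_{(S\setminus\{j\})\cup\{k\}}(r)}{P_S(r)}=\langle g,b_k\rangle-\langle g,b_j\rangle-\Gamma+o(1).$$
Given $g$, the inner products are iid centered Gaussians of variance $\Gamma+o(1)$. Since $\log n\sim\theta\log N$, the maximum over $j$ and $k$ is w.h.p.
$$(1+\sqrt\theta+o(1))\sqrt{2\Gamma\log N}-\Gamma.$$
This is positive by (16), so the optimal rule fails. ∎

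## APPENDIX G

*Proof of Lemma 7:* Start with all $(K-1)$-subsets, of which there are at least $e^{H-o(H)}$. Reveal the rows in order, and at row $i$ delete the sets with $u_i^I\in B_i$. Stop if fewer than $e^{\delta H/2}$ remain. Let $X_i$ be the fraction of the remaining sets deleted at row $i$, with $X_i=0$ after stopping.

The conditional mean and variance of $X_i$ are at most $\pi_i$. So w.h.p. $\sum_iX_i\le(1-\delta+o(1))H$.

Let $k=\lceil\log^2N\rceil$ and $\xi=\delta(1-\theta)/8$. The number of sets having fewer than $\xi K$ elements outside a given set of size $kK$ is at most $(ek)^K(N+1)^{\xi K}\le e^{\delta H/4}$. Before row $i$, draw $k$ remaining sets independently and uniformly. If the process has not stopped, then except with probability $ke^{-\delta H/4}$, each has at least $\xi K$ elements outside the earlier ones.

In that case each projection has conditional variance at least $\xi$, given the entries used by the earlier sets. The probability that all $k$ sets are deleted is $\mathbb EX_i^k$, so
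$$\mathbb EX_i^k\le\big(|B_i|/\sqrt\xi\big)^k+ke^{-\delta H/4}.$$
By Markov's inequality, w.h.p. $X_i\le\delta/4$ for all $i$. Hence
$$-\sum_i\log(1-X_i)\le\frac{1-\delta+o(1)}{1-\delta/4}H\le\big(1-\tfrac34\delta+o(1)\big)H.$$
More than $e^{\delta H/2}$ sets therefore remain at every step, and the process never stops. ∎

*Proof of Theorem 4:* We may take $M=\lfloor(1-\delta)M_\infty\rfloor$. Condition on the first two columns. Let $B_i(x)$ be the set of $v$ for which the segment between $v+A_{i1}$ and $v+A_{i2}$ is within $x$ of a threshold.

This set is a union of $L-1$ intervals of length $2x+|A_{i1}-A_{i2}|$. By (7) and the law of large numbers, w.h.p. for all $x\le2b$, the $\mathcal N(0,1-1/K)$-measures of the sets $B_i(x)$ sum to at most
$$(1+o(1))\Lambda M\big(2x+2/\sqrt{\pi K}\big).$$

Let $\epsilon=\delta/4$. Lemma 7 gives a set $I$ that avoids all the sets $B_i((1+\epsilon)b)$. For $x=2b$ the displayed sum is at most $2H$. By the Chernoff and union bounds, w.h.p. no $(K-1)$-subset of $\{3,\dots,N\}$ falls in more than $10H$ of the sets $B_i(2b)$.

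Let $t_i\sigma$ be the distance from the thresholds to the segment between $u_i^I+A_{i1}$ and $u_i^I+A_{i2}$. Since $(b/\sigma)^2=\kappa\log\gamma$ and $M\le CH\sqrt\gamma$,
$$\Xi:=\frac\gamma K\sum_i\Upsilon(t_i-1)\le\frac\gamma K\big(10H\gamma^{-1-2\epsilon}+M\gamma^{-3}\big)\le\gamma^{-\epsilon}\log N.$$

Suppose that $\gamma>\sqrt K$. We have $h(u,u')\le\frac18(u-u')^2\sup J$, with the supremum over the segment. By Lemma 2b and (7), the supports $I\cup\{1\}$ and $I\cup\{2\}$ have $\sum_ih\le C\Xi\log N\to0$. The total variation distance between their laws tends to zero, so $P_{\max}\ge1/2-o(1)$.

Suppose that $\gamma\le\sqrt K$. W.h.p. all $|A_{ij}|\le\sigma$, and every row satisfies $\sum_jA_{ij}^2\le2N/K$. By Lemma 2b, the average over $j\notin I$ of $D(P_{I\cup\{j\}}\|\prod_iW_{u_i^I})$ is at most $C\Xi=o(\log N)$. Fano's inequality gives $P_{\max}\to1$. ∎

## APPENDIX H

*Proof of Theorem 5:* Put $\epsilon=1/\sigma_w$. Constants in this proof do not depend on $\epsilon$.

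*Lower bound on $R^*$.* Each $W^q$ is subgaussian with variance proxy $\sigma_w^2+L^2$. The variational formula for divergence and convexity give
$$\frac{(\bar z(u)-\sum_llq_l)^2}{2(\sigma_w^2+L^2)}\le D(W_u\|W^q)\le\frac{L^2\epsilon^2}2.$$
Hence $G_\alpha\ge\rho\alpha k_\alpha$, where $\rho=\frac12\epsilon^2(1-C\epsilon^2)$ and $k_\alpha(v)=\alpha^{-1}\operatorname{Var}\bar z(v+\sqrt\alpha Z)$.

Since $\bar z'$ and $\bar z''$ are bounded, $k_\alpha$ is bounded and Lipschitz uniformly in $\alpha$. Taking $\lambda=1/(\epsilon\alpha)$ in (5) and using Gaussian concentration, we get
$$R_\alpha\ge\rho\big(\mathbb Ek_\alpha(\sqrt{1-\alpha}Z)-C\epsilon(1-\alpha)\big).$$
Let $\hat z_n$ be the coefficients of $\bar z$ in the orthonormal Hermite basis. Then
$$\mathbb Ek_\alpha(\sqrt{1-\alpha}Z)=\sum_{n\ge1}\hat z_n^2\frac{1-(1-\alpha)^n}\alpha\ge V+(1-\alpha)\sum_{n\ge2}\hat z_n^2.$$
The last sum is positive. So for small $\epsilon$, $R_\alpha\ge\rho V$ for all $\alpha>0$.

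The Cramér-Rao inequality gives $J\ge(\bar z')^2/(\sigma_w^2+L^2)$. Taking $\lambda=1/\epsilon$ yields $R_0\ge\epsilon^2(V'/c_\theta-O(\epsilon))\ge\rho V$. Thus $R^*\ge\rho V$.

*Expansions.* Let $Q=\mathbb EW_Z$, $f=\bar z-\mathbb E\bar z(Z)$ and $\ell(u,r)=\log(W_u(r)/Q(r))$. Put $\iota(r)=\mathbb E[\ell(Z,r)e^{\ell(Z,r)}]\ge0$. In the variable $x=\epsilon(r-\mathbb E\bar z(Z))$,
$$\ell=\epsilon xf(u)+O(\epsilon^2(1+x^2)),\qquad|\ell|\le C\epsilon(1+|x|).$$
The model is invariant under $(x,\epsilon)\to(-x,-\epsilon)$. So the three integrals below are even in $\epsilon$, and their fourth derivatives are bounded uniformly in $u$. Using $\ell e^\ell-e^\ell+1=\ell^2/2+O(|\ell|^3e^{|\ell|})$, we obtain
$$D(W_u\|Q)=\frac{\epsilon^2f(u)^2}2+O(\epsilon^4),\qquad\int W_u\iota=\frac{\epsilon^2V}2+O(\epsilon^4),\qquad\int W_u\,\mathbb E\ell(Z,\cdot)=O(\epsilon^2).\tag{17}$$
In particular, $R^*\le G_1(0)\le\mathbb ED(W_Z\|Q)=\epsilon^2V/2+O(\epsilon^4)$. This proves the first claim.

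*A weak support.* Take two disjoint pools. Apply Lemma 6 to the first, with $n=K$, $\zeta_i=f^2$ and $d\nu_i\propto e^{-c\epsilon f^2}d\mu$. For small $c$ we have $D_0\le\epsilon^2VM/4\le H$. Since $f^2$ is not constant, we obtain a support $S$ with $M^{-1}\sum_if(u_i^S)^2\le V-2c_1\epsilon$, where $c_1>0$ does not depend on $c_*$. By (17), for $r\sim P_S$, w.h.p.
$$\frac1M\sum_i\ell(u_i^S,r_i)\le\frac{\epsilon^2V}2-c_1\epsilon^3+O(\epsilon^4).\tag{18}$$

*A competitor.* Condition on $r$, which is independent of the second pool. Choose $B=B(\epsilon)$ so large that w.h.p. $\sum_{i:|r_i|>B}\sup_u|\ell(u,r_i)|\le\epsilon^4M$. Let $d\nu_i=e^{\ell(\cdot,r_i)}d\mu$ if $i\le(1-2c_*\epsilon)M$ and $|r_i|\le B$, and let $\nu_i=\mu$ otherwise.

A tilted row has divergence $\iota(r_i)$. So by (17), w.h.p. $D_0\le H$ for small $\epsilon$. Apply Lemma 6 to the second pool with $\zeta_i=-\ell(\cdot,r_i)\mathbf 1\{|r_i|\le B\}$. Together with (17), it gives a support $T$ with
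$$\frac1M\sum_i\ell(u_i^T,r_i)\ge\frac{\epsilon^2V}2-Cc_*\epsilon^3-O(\epsilon^4).$$
For $c_*=c_1/(2C)$ and small $\epsilon$, this exceeds the bound in (18). Hence the ML decoder fails on $S$ with probability tending to one. ∎

## REFERENCES

[1] T. Wimalajeewa and P. K. Varshney, "Performance bounds for sparsity pattern recovery with quantized noisy random projections," *IEEE J. Sel. Topics Signal Processing*, 2012.

[2] J. Scarlett and V. Cevher, "Limits on support recovery with probabilistic models: An information-theoretic framework," *IEEE Trans. Inform. Theory*, 2017.

[3] J. Niles-Weed and I. Zadik, "It was 'all' for 'nothing': Sharp phase transitions for noiseless discrete channels," arXiv:2102.12422, 2021.

[4] A. Mazumdar and N. Sangwan, "Exact recovery of sparse binary vectors from generalized linear measurements," arXiv:2502.16008, 2025.

[5] S. Aeron, V. Saligrama, and M. Zhao, "Information theoretic bounds for compressed sensing," *IEEE Trans. Inform. Theory*, 2010.

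[6] L. Jacques, J. N. Laska, P. T. Boufounos, and R. G. Baraniuk, "Robust 1-bit compressive sensing via binary stable embeddings of sparse vectors," *IEEE Trans. Inform. Theory*, 2013.

[7] J. Acharya, A. Bhattacharyya, and P. Kamath, "Improved bounds for universal one-bit compressive sensing," in *IEEE Int. Symp. on Information Theory*, 2017.

[8] A. R. Barron and A. Joseph, "Least squares superposition codes of moderate dictionary size, reliable at rates up to capacity," arXiv:1006.3780, 2010.

[9] M. A. Davenport, Y. Plan, E. van den Berg, and M. Wootters, "1-bit matrix completion," *Information and Inference*, 2014.

[10] R. E. Blahut, "Computation of channel capacity and rate-distortion functions," *IEEE Trans. Inform. Theory*, 1972.

[11] R. Venkataramanan and S. Tatikonda, "The rate-distortion function and excess-distortion exponent of sparse regression codes with optimal encoding," *IEEE Trans. Inform. Theory*, 2017.

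[12] A. M. Frieze, "On the independence number of random graphs," *Discrete Math.*, 1990.

[13] W. Perkins and C. Xu, "Frozen 1-RSB structure of the symmetric Ising perceptron," in *ACM Symp. on Theory of Computing*, 2021.

[14] C. R. Genovese, J. Jin, L. Wasserman, and Z. Yao, "A comparison of the lasso and marginal regression," *J. Machine Learning Research*, 2012.

[15] L. Gross, "Logarithmic Sobolev inequalities," *Amer. J. Math.*, 1975.

[16] C. Borell, "The Brunn-Minkowski inequality in Gauss space," *Invent. Math.*, 1975.
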